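\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\I}{\mathbf I}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\DeclareMathOperator{\E}{\mathbf E}

\title{Hardness of List-Decodable Mean Estimation\\ and Batch Regression via Planted Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

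\begin{document}
\maketitle

\begin{abstract}
We study list-decodable learning, where only an $\alpha$-fraction of the data is clean. For every constant $\delta>0$, the mean of a Gaussian $\cN(\mu,\I)$ can be list-decoded to error $O(\alpha^{-\delta})$ in polynomial time, whereas the optimal error is $\Theta(\sqrt{\log(1/\alpha)})$. A similar polynomial loss appears in list-decodable linear regression with batches and in clustering separated mixtures. The published evidence that this loss is necessary concerns restricted classes of algorithms, such as Statistical Query algorithms.

We prove that the polynomial loss is necessary for \emph{all} polynomial-time algorithms, assuming the hardness of noisy XOR and of detecting a small dense subhypergraph in a random hypergraph. Specifically, for every $C$ there is a $\delta>0$ such that no algorithm with running time $(d/\alpha)^C$ list-decodes a Gaussian mean in $\R^d$ to error $\alpha^{-\delta}$, regardless of the length of its list. For regression with batches and standard Gaussian covariates, the factor $\alpha^{-\Omega(1)}$ in the error of the algorithm of Diakonikolas, Kane, Karmalkar, Liu and Pittas cannot be removed. If the covariance is unknown and has condition number at most $2$, then batch size $\alpha^{-\Omega(1)}$ is necessary as well. Finally, learning a mixture of $k$ strongly logconcave product distributions requires separation $k^{\Omega(1)}$, even without outliers. The two underlying problems are those of a cryptosystem of Applebaum, Barak and Wigderson, with different parameters. We support our choice of parameters with a low-degree lower bound.
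\end{abstract}

\section{Introduction}

When data is gathered from many untrusted sources, most of it may be unrelated to the quantity that one wants to estimate. A single accurate estimate is then impossible, and the goal becomes to output a list that contains one \cite{CSV17}. This paper is about the accuracy that efficient algorithms can reach in the two basic problems of this kind.

\begin{definition}[List-Decodable Mean Estimation and Batch Regression]\label{def:problems}
The algorithm is given $\alpha\in(0,1/2)$ and independent draws from $\alpha F+(1-\alpha)Q$, where $Q$ is an arbitrary distribution.
\begin{enumerate}[leftmargin=*]
\item In \emph{Gaussian mean estimation}, $F=\cN(\mu,\I)$ on $\R^d$, and the target is $\mu$.
\item In \emph{batch regression}, a draw from $F$ consists of $n$ independent pairs $(X,y)$, where $X\sim\cN(0,\Sigma)$, $y=\beta^\top X+\xi$, and $\xi\sim\cN(0,\sigma^2)$ is independent of $X$. The algorithm knows $\sigma$, and the target is $\beta\in\R^d$.
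\end{enumerate}
The algorithm \emph{achieves error $r$} if, with probability at least $2/3$, it outputs a list containing a vector within $\ell_2$-distance $r$ of the target.
\end{definition}

For mean estimation, the optimal error with a list of size $O(1/\alpha)$ is $\Theta(\sqrt{\log(1/\alpha)})$ \cite{DKS18}. Algorithms based on higher moments achieve error $O_\delta(\alpha^{-\delta})$ in polynomial time for each constant $\delta>0$ \cite{DKS18,KSS18}. Batch regression was introduced in \cite{DJKS23}, which gave an efficient algorithm for $n\ge\tilde\Omega(1/\alpha)$. For $\Sigma=\I$, the work \cite{DKKLP25} lowered the batch size to $O_\delta(\alpha^{-\delta})$ and the error to $O_\delta(\sigma\alpha^{-\delta/2}/\sqrt n)$. In both problems the powers of $1/\alpha$ can be replaced by $\polylog(1/\alpha)$, but the running time then becomes quasi-polynomial.

For mean estimation, this tradeoff is known to be necessary for Statistical Query (SQ) algorithms \cite{DKS18}. For batch regression, \cite{DKKLP25} derived evidence of hardness for $n\ll\log(1/\alpha)$ from the SQ lower bound of \cite{DKPPS21}. However, efficient algorithms have circumvented lower bounds in restricted models for several nearby problems \cite{DK22,ZSWB22,JV26}. This leaves the following question:
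\begin{center}
\emph{Can any polynomial-time algorithm list-decode with a loss of only $\alpha^{-o(1)}$,\\ even when the inliers are exactly Gaussian?}
\end{center}
We show that the answer is no, under two average-case assumptions about random hypergraphs.

\subsection{Our Results}

Our reductions start from the following two testing problems. The \emph{advantage} of a test is the absolute difference between its acceptance probabilities in the two cases.

\begin{definition}[Noisy XOR]
The test may request pairs $(E,b)$, where each $E$ is an independent uniform $\ell$-subset of $[N]$. In one case the bits $b$ are independent and uniform. In the other, $b=\sum_{v\in E}a_v+e \pmod 2$, where $a\in\F_2^N$ is a uniform secret and the noise bits $e\sim\mathrm{Ber}(1/4)$ are independent.
\end{definition}

\begin{definition}[Planted Dense Subhypergraph]\label{def:pds}
The test receives a list $H=(E_1,\dots,E_d)$ of $\ell$-subsets of $[N]$, called edges. In the null case they are independent and uniform. In the planted case, one also chooses uniform sets $P\subseteq[N]$ and $S\subseteq[d]$ of sizes $p$ and $s$, and replaces each $E_i$ with $i\in S$ by an independent uniform $\ell$-subset of $P$.
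\end{definition}

We call a problem \emph{hard for time $T(N)$} if every randomized test with that running time has advantage at most $1/2$ for all sufficiently large $N$.

\begin{assumption}\label{ass}
Let $\ell=\lceil\log_2N\rceil$.
\begin{enumerate}[leftmargin=*]
\item For some constant $\rho_0>0$, noisy XOR is hard for time $N^{\rho_0\ell}$.
\item For all constants $\rho\in(0,1/2]$ and $C\ge1$, there is an integer $t\ge2$ such that planted dense subhypergraph with $d=\lfloor N^{\rho\ell}\rfloor$, $p=t\ell$ and $s=N$ is hard for time $d^C$.
\end{enumerate}
\end{assumption}

Part 1 is a form of the sparse LPN assumption \cite{Fei02,Ale03}. Part 2 concerns a problem that exhaustive search solves in time about $d^{t/\rho}$, and asserts only that the best exponent is unbounded in $t$. It is a variant of the unbalanced expansion assumption of \cite{ABW10}. It is also what the log-density heuristic of \cite{BCCFV10} predicts: the planted part has log-density $\log s/\log\binom p\ell=O(1/\log t)$, which for large $t$ is far below the log-density $\rho$ of $H$. In Appendix~\ref{app} we prove that statistics of degree up to $\Omega_\rho(t)$ fail on this problem.

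Our main result is that the polynomial loss is inherent.

\begin{theorem}[Main Hardness Result]\label{thm:mean}
Under Assumption~\ref{ass}, for every $C\ge1$ there is a $\delta>0$ such that no algorithm with running time $(d/\alpha)^C$ achieves error $\alpha^{-\delta}$ for list-decodable Gaussian mean estimation.
\end{theorem}

\begin{theorem}[Batch Regression]\label{thm:batch}
Under Assumption~\ref{ass}, for every $C\ge1$ there is a $\delta>0$ such that the following holds for every efficiently computable batch size $n=n(\alpha)\le\alpha^{-C}$. No algorithm for list-decodable batch regression with running time $(d/\alpha)^C$ achieves
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item error $\sigma\min\{n^{1/5},\alpha^{-\delta}\}/\sqrt n$, when $\Sigma=\I$ and $n\ge\log^{11}(1/\alpha)$; or
\item error $(\sigma/15)\min\{1,\alpha^{-\delta}/\sqrt n\}$, when $\Sigma$ is unknown and $\I\preceq\Sigma\preceq2\I$.
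\end{enumerate}
This holds even if $\norm\beta\le1$ and $1/2\le\sigma^2\le1$.
\end{theorem}

The same construction applies to a problem without outliers.

\begin{theorem}[Separated Mixtures]\label{thm:mix}
Under Assumption~\ref{ass}, for every $C\ge1$ there is a $\delta>0$ such that no algorithm with running time $(dk)^C$ solves the following task with probability $2/3$. Given samples from a uniform mixture of $k$ product distributions on $\R^d$, each $(2/3)$-strongly logconcave, whose means are at pairwise distance at least $k^\delta$, output a list containing a point within distance $k^\delta$ of at least one of the means.
\end{theorem}

Edges of constant size, which are closer to the setting of \cite{ABW10}, already rule out every polylogarithmic guarantee.

\begin{theorem}[Constant Edge Size]\label{thm:const}
In place of Assumption~\ref{ass}, suppose the following for every integer $A\ge1$.
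\begin{enumerate}[leftmargin=*]
\item For every sufficiently large constant $\ell$, noisy XOR is hard for time $N^A$.
\item For infinitely many constants $\ell$, planted dense subhypergraph with $p=\lceil\log_2N\rceil$, $s=p^A$ and $d=N^{5A}$ is hard for every polynomial time bound.
\end{enumerate}
Then, for all constants $B,C\ge1$, Theorems~\ref{thm:mean}--\ref{thm:mix} hold with $\alpha^{-\delta}$ and $k^\delta$ replaced by $\log^B(1/\alpha)$ and $\log^Bk$.
\end{theorem}

These theorems restrict neither the number of samples nor the length of the list, except through the running time. Together with \cite{DKS18,KSS18}, Theorem~\ref{thm:mean} determines the form of the best polynomial-time guarantee: error $O(\alpha^{-\delta})$ is achievable for each fixed $\delta$, and error $\alpha^{-o(1)}$ is not. Theorem~\ref{thm:batch}(a) shows the same for the error guarantee of \cite{DKKLP25}. Theorem~\ref{thm:batch}(b) shows that batch size $\alpha^{-\Omega(1)}$ is needed for error $\sigma/15$ once the covariance is unknown. Theorem~\ref{thm:mix} matches the separation $k^{\delta}$ of the Sum-of-Squares clustering algorithms \cite{HL18,KSS18}. In contrast, polylogarithmic separation suffices in polynomial time when the components are translates of one known Poincar\'e distribution \cite{LL22}.

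We point out three limitations. First, the parameters in our two planted subhypergraph assumptions differ from those in \cite{ABW10}, where $s=3p$, and we do not derive these assumptions from planted clique or from lattice problems. Second, we do not obtain the sharp relation between $\delta$ and $C$. Third, for $\Sigma=\I$ we prove a lower bound on the error only. Whether error $O(\sigma)$ also requires batch size $\alpha^{-\Omega(1)}$ in that case is not settled by our reduction.

\subsection{Technical Overview}

\paragraph{Prior Techniques}
Reductions from noisy parity \cite{KK14} and from continuous LWE \cite{BRST21,GVV22} hide structure in a Gaussian by constraining a parity of signs, or a linear form modulo one. The resulting distributions have subgaussian tails. If a centered subgaussian distribution contains $\cN(\mu,\I)$ with weight $\alpha$, then $\norm\mu=O(\sqrt{\log(1/\alpha)})$, so the zero vector is already an optimal estimate up to constants. We need a distribution that looks Gaussian and yet has a \emph{polynomial} tail in a hidden direction.

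\paragraph{Many Coordinates at a Small Price}
We use one coordinate for each edge of $H$. To draw a sample, we assign random bits to the vertices and compute the parity of each edge. We then add noise and turn each bit into a real number, through a channel that sends a uniform bit to $\cN(0,1)$ and a noisy zero to nearly $\cN(\theta,1)$. With probability $\alpha\approx2^{-p}$, every vertex in $P$ receives the bit zero. All $s$ planted coordinates are then shifted at once, by a vector of norm $\theta\sqrt s$. Since $s\approx2^{p/t}$ and $\theta$ is inverse polylogarithmic, this norm is $\alpha^{-\Omega(1/t)}$. The sampler does not need to know $P$ or $S$, and it can produce any number of samples from one hypergraph.

\paragraph{Making the Inliers Gaussian}
The other $d-s$ coordinates are far from Gaussian statistically, since they are noisy functions of only $N$ bits. We show that they are Gaussian as far as any efficient algorithm can tell, even one that knows $P$ and $S$. Giving away $S$ is essential, because whether the estimator has succeeded is a statement about $S$. This step uses the hardness of noisy XOR. Its proof tries all values of the secret on $P$, which is affordable because $p=O(\log N)$. It follows that the estimator finds most of $S$ from our samples, and thereby exposes the planted subhypergraph.

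\paragraph{Batches and Mixtures}
To build a batch, we draw its labels first and embed one sample from above in the design matrix, along the label vector. The inlier event therefore has to occur only once per batch. The covariates have covariance $\I+b^2vv^\top$ for a hidden unit vector $v$. When $b$ is slightly below $n^{-1/4}$, this batch distribution contains, with constant weight, a regression batch whose covariates have identity covariance. For mixtures, we let the assignments to $P$ index the components.

\subsection{Related Work}

\paragraph{Hardness in Robust Statistics}
SQ lower bounds for robust estimation originate in \cite{DKS17}. The closest earlier results to Theorems~\ref{thm:mean} and~\ref{thm:mix} are the SQ lower bounds of \cite{DKS18} and \cite{DKPZ23}; the latter holds for Gaussian components of bounded covariance. Lower bounds for the underlying hidden-direction problem are also known against Sum-of-Squares \cite{DKPP24} and polynomial threshold tests \cite{DKLP25}. Among reductions, \cite{HL19} relates robust mean estimation of resilient distributions to a variant of small-set expansion, and \cite{BB20} derives sample complexity gaps for robust sparse estimation from variants of planted clique.

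\paragraph{Planted Hypergraphs and Cryptography}
Evaluating noisy parities on a hypergraph with a planted non-expanding set is the idea behind a public-key encryption scheme of Applebaum, Barak and Wigderson \cite{ABW10}, who also used such hypergraphs to show hardness of learning juntas. The binary part of our sampler is theirs; see \cite{BKR23,GHJS25} for later schemes of this kind. Our contribution is to show that a very dense planted set yields Gaussian inliers at polynomial distance, and to derive the consequences above. Our channel is a variant of the rejection kernels of \cite{MW15,BBH18}, and the hybrid argument and rerandomization of the secret are standard. Low-degree lower bounds for planted subhypergraphs of polynomial size appear in \cite{DMW23}, from which we borrow the idea of conditioning on local sparsity.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and parameters. Section~\ref{sec:words} gives the binary part of the reduction, Sections~\ref{sec:gauss}--\ref{sec:mix} construct the three kinds of instances, and Section~\ref{sec:together} proves the theorems.

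\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\varphi$ for the standard Gaussian density, $\mathbf 1_S$ for the indicator vector of $S$, and $\triangle$ for symmetric difference. For $a\in\F_2^N$ and $E\subseteq[N]$, let $a(E)=\sum_{v\in E}a_v\in\F_2$. Two distributions are \emph{$\eta$-close} if their total variation distance is at most $\eta$. Asymptotic notation refers to $N\to\infty$.

As usual for reductions to continuous problems, we allow real arithmetic and sampling from $\cN(0,1)$ at unit cost. Our instances have $\alpha\to0$ and $k\to\infty$, so the theorems also apply to algorithms that only work for small $\alpha$ or large $k$.

\paragraph{Parameters}
We call efficiently computable parameters $\ell,p,s,d$, as functions of $N$, \emph{admissible} if for all large $N$
\begin{equation}\label{eq:adm}
p=\Theta(\log N),\qquad 3\le\ell\le p/2,\qquad p^{10}\le s\le N,\qquad 5N2^p\le d\le N^{\ell/2}.
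\end{equation}
The parameters of Assumption~\ref{ass} are admissible. So are those of Theorem~\ref{thm:const} when $A\ge10$ and $\ell\ge10A$. Throughout Section~\ref{sec:red} we fix admissible parameters and an integer $C\ge1$, take $N$ large, and set
\begin{equation}\label{eq:params}
\alpha=\frac{2^{-p}}5,\qquad T=(d/\alpha)^C\le d^{2C},\qquad L=3\ln T,\qquad \theta=\frac1{16\sqrt L},\qquad \Gamma=\frac{\sqrt s}{400L}.
\end{equation}
Note that $L\ge p$ and $se^{-L}\le T^{-2}$. The quantity $\Gamma$ will be the gap in our lower bounds.

\begin{fact}[\cite{LM00}]\label{fact:chi}
If $Z\sim\chi^2_n$, then each of the events $Z>n+2\sqrt{nL}+2L$ and $Z<n-2\sqrt{nL}$ has probability at most $e^{-L}$.
\end{fact}

\section{Reduction from Planted Dense Subhypergraph}\label{sec:red}

\subsection{Real and Ideal Words}\label{sec:words}

Let $\Pi=(H,P,S)$ be drawn from the planted case of Definition~\ref{def:pds}. We define two distributions on $\F_2^d$, given $\Pi$.
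\begin{itemize}[leftmargin=*]
\item A \emph{real word} has coordinates $a(E_i)+e_i$, where $a\in\F_2^N$ is uniform and the $e_i\sim\mathrm{Ber}(1/4)$ are independent.
\item An \emph{ideal word} has coordinates $w(E_i)+e_i$ for $i\in S$, where $w\in\F_2^P$ is uniform and the $e_i$ are as before. Its other coordinates are independent uniform bits.
\end{itemize}
Different words use the same $\Pi$ and are independent given $\Pi$. Real words can be sampled from $H$ alone. The following proposition lets us analyze an estimator on ideal words instead.

\begin{proposition}\label{prop:main}
Let $U\ge d$. Suppose that a randomized procedure $\mathcal R$ runs in time $U$, reads at most $U$ words, and outputs a list of subsets of $[d]$. Suppose that on ideal words, with probability at least $0.6$, the list contains a set $\hat S$ with $|\hat S\triangle S|\le s/25$. Then there are a test for noisy XOR and a test for planted dense subhypergraph, both with running time $U^{O(1)}$, such that for each large $N$ at least one has advantage greater than $1/2$. The constant in the exponent is absolute.
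\end{proposition}

The proof uses two lemmas. The first says that real words look ideal even to a test that knows the planted sets.

\begin{lemma}[Pseudorandomness]\label{lem:prg}
Let $\mathcal T$ be a test with running time $U^{O(1)}$ that receives $\Pi$ and $U$ words. There is a test for noisy XOR with running time $U^{O(1)}$ that has advantage at least $0.98$ whenever $\mathcal T$ distinguishes real words from ideal words with advantage at least $0.01$.
\end{lemma}

\begin{proof}
Let $P_0=\{1,\dots,p\}$. A \emph{block} is a list of $d-s$ independent uniform $\ell$-subsets of $[N]$, each with a label in $\F_2$. In a block of \emph{type 0} the labels are independent and uniform. In a block of \emph{type 1} they are noisy parities $a(E)+e$, where $a$ is uniform subject to $a|_{P_0}=0$.

Consider the following procedure $\mathcal B$, whose input is a block.
\begin{enumerate}[leftmargin=*]
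\item Relabel the vertices by a uniform permutation, and let $P$ be the image of $P_0$. Choose $S$ and the planted edges as in Definition~\ref{def:pds}, and put the edges of the block in the positions outside $S$. This gives a correctly distributed $\Pi$.
\item Choose $j\in[U]$ uniformly. Sample words $1,\dots,j-1$ as ideal words, and words $j+1,\dots,U$ as real words.
\item For word $j$, choose $w\in\F_2^P$ uniformly. For $i\in S$, let coordinate $i$ be $w(E_i)+e_i$. For $i\notin S$, let it be the label of $E_i$ plus $w(E_i\cap P)$.
\item Return the answer of $\mathcal T$ on $\Pi$ and these words.
\end{enumerate}
Word $j$ is ideal if the block has type 0, and real if it has type 1. Let $q_0$ and $q_1$ be the acceptance probabilities of $\mathcal B$ on the two types. The average over $j$ telescopes, so $|q_1-q_0|\ge\eta:=0.01/U$.

We now amplify this difference. Let $M=\lceil8(p+10)/\eta^2\rceil$. The XOR test requests $M$ groups of $d-s$ pairs, and does the following for every $g\in\F_2^{P_0}$. For each group, it draws a fresh $a'\in\F_2^N$ uniformly subject to $a'|_{P_0}=g$, adds $a'(E)$ to the label of each edge $E$, and runs $\mathcal B$. Let $\hat q_g$ be the fraction of groups accepted. The test also computes the fraction $\hat q$ accepted among $M$ blocks of type 0 that it generates itself. It accepts if $|\hat q_g-\hat q|>\eta/2$ for some $g$.

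By Hoeffding's inequality, an average of $M$ independent bits deviates from its mean by $\eta/4$ or more with probability at most $2e^{-p-10}$. If the labels are uniform, then $\hat q$ and each $\hat q_g$ are such averages with mean $q_0$. A union bound shows that the test accepts with probability at most $0.01$.

If the labels come from a secret $a$, condition on $a$ and consider $g=a|_{P_0}$. The secrets $a+a'$ of the modified groups are independent, and uniform subject to vanishing on $P_0$. Hence these groups are independent blocks of type 1, and $\hat q_g$ is an average with mean $q_1$. The test then accepts with probability at least $0.99$. Its running time is $U^{O(1)}$ because $N2^p\le d\le U$.
\end{proof}

The second lemma turns an approximation of $S$ into a certificate that $H$ is planted.

\begin{lemma}[Verification]\label{lem:verify}
Let $r=\lceil3p/\ell\rceil$, and call $r$ distinct indices a \emph{witness} if their edges cover at most $p$ vertices.
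\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In the null case, a witness exists with probability $o(1)$.
\item In the planted case, if $|\hat S\triangle S|\le s/25$, then $d$ independent uniform $r$-subsets of $\hat S$ include a witness with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A uniform edge lies inside a fixed $p$-set with probability at most $(p/N)^\ell$. Since $d\le N^{\ell/2}$ and $\ell r\ge3p$, the probability in (i) is at most
\[
N^pd^r(p/N)^{\ell r}\le N^p\big(p/\sqrt N\big)^{3p}=\big(p^3/\sqrt N\big)^p=o(1).
\]
For (ii), we have $|\hat S\cap S|\ge24s/25$, $|\hat S|\le26s/25$ and $r\le p=o(s)$. When we draw an $r$-subset one element at a time, each element therefore lies in $S$ with conditional probability at least $1/2$. So the subset lies in $S$, and is a witness, with probability at least $2^{-p}$. The claim follows from $d\ge N2^p$.
\end{proof}

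\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\mathcal T$ run $\mathcal R$ and accept if some output set satisfies $|\hat S\triangle S|\le s/25$. If $\mathcal T$ accepts real words with probability at most $0.59$, then the XOR test of Lemma~\ref{lem:prg} has advantage at least $0.98$.

Otherwise consider the following test. Given $H$, it samples real words and runs $\mathcal R$. It searches each output set for a witness as in Lemma~\ref{lem:verify}(ii), and accepts if it finds one. It accepts with probability $o(1)$ in the null case, and with probability at least $0.59-o(1)$ in the planted case.
\end{proof}

\subsection{From Words to Gaussians}\label{sec:gauss}

Let $h:\R\to[-1/2,1/2]$ satisfy $\int h\varphi=0$. The \emph{$h$-channel} maps a bit $c$ to a real number with density $(1+2(-1)^ch)\varphi$. We apply it independently to the coordinates of a word. Since $\E[(-1)^e]=1/2$ for $e\sim\mathrm{Ber}(1/4)$, the image of an ideal word, given $\Pi$ and $w$, has density
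\begin{equation}\label{eq:product}
\prod_{i\in S}\big(1+(-1)^{w(E_i)}h(x_i)\big)\varphi(x_i)\ \prod_{i\notin S}\varphi(x_i).
\end{equation}
The channel is implemented by rejection sampling from $\varphi$, with acceptance probability $1/2$ per round. We stop after $\lceil2L\rceil$ rounds. This changes the joint law of at most $Td$ uses by $o(1)$ in total variation, which we account for in Section~\ref{sec:together}.

\begin{proposition}\label{prop:gauss}
Let $\mu=\theta\mathbf 1_S$. There is an $h$, depending only on $L$, such that for every $\Pi$ the image of an ideal word is $T^{-2}$-close to $2^{-p}\cN(\mu,\I)+(1-2^{-p})Q$ for some distribution $Q$.
\end{proposition}

\begin{proof}
Let $\psi(x)=e^{\theta x-\theta^2/2}-1$, so that $(1+\psi)\varphi$ is the density of $\cN(\theta,1)$. On $J=[-2\sqrt L,2\sqrt L]$ we have $|\theta x|\le1/8$, and hence $|\psi|\le1/4$. Let $\bar\psi=\int_J\psi\varphi\big/\int_J\varphi$ and $h=(\psi-\bar\psi)\mathbf 1_J$. Then $|h|\le1/2$ and $\int h\varphi=0$. Since $\int\psi\varphi=0$,
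\[
\frac12\int|h-\psi|\varphi
=\frac12\Big|\int_{J^c}\psi\varphi\Big|+\frac12\int_{J^c}|\psi|\varphi
\le\int_{J^c}\big(\varphi(x)+\varphi(x-\theta)\big)\,dx
\le4e^{-(2\sqrt L-\theta)^2/2}\le e^{-L}.
\]
Thus $(1+h)\varphi$ is $e^{-L}$-close to $\cN(\theta,1)$. The event $w=0$ has probability $2^{-p}$, and on this event \eqref{eq:product} is $se^{-L}$-close to $\cN(\mu,\I)$.
\end{proof}

\subsection{From Gaussians to Batches}

Write $\Lambda=\norm\mu=\theta\sqrt s$ and $v=\mathbf 1_S/\sqrt s$. The reduction knows $\Lambda$, but not $v$. By \eqref{eq:params},
\begin{equation}\label{eq:gap}
\Lambda/\sqrt{5L}\ge10\,\Gamma.
\end{equation}

\begin{proposition}\label{prop:batch}
Let $1\le n\le T$ and $0<b\le\min\{1,\Lambda/\sqrt{5nL}\}$. There is a randomized map from words to batches of size $n$, computable in time $T^{O(1)}$ without knowing $\Pi$, with the following property. For every $\Pi$, the image of an ideal word is $3T^{-2}$-close to an instance of list-decodable batch regression with inlier fraction $\alpha$ and
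\begin{equation}\label{eq:spiked}
\Sigma=\I+b^2vv^\top,\qquad \sigma^2=1/(1+b^2),\qquad \beta=\sigma^2bv.
\end{equation}
If also $b\le(nL)^{-1/4}$, then it is $3T^{-2}$-close to an instance with inlier fraction $\alpha$ and
\begin{equation}\label{eq:iso}
\Sigma=\I,\qquad \sigma^2=1-b^2,\qquad \beta=bv.
\end{equation}
\end{proposition}

\begin{proof}
Let $z\in\R^d$ be the image of the word under Proposition~\ref{prop:gauss}. Draw $y\in\R^n$, $g\in\R^d$ and $G\in\R^{n\times d}$ with independent standard Gaussian entries. Set $u=y/\norm y$, $\lambda=\min\{1,b\norm y/\Lambda\}$, and
\[
X=u\big(\lambda z+\sqrt{1-\lambda^2}\,g\big)^\top+(\I-uu^\top)G.
\]
The batch consists of the rows $X_j$ with labels $y_j$.

Suppose that $z\sim\cN(\mu,\I)$. Given $y$, the matrix $X$ is $\lambda u\mu^\top$ plus a standard Gaussian matrix. By Fact~\ref{fact:chi}, $\norm y^2\le5nL$ except with probability $e^{-L}$, and then $\lambda u\mu^\top=b\,yv^\top$. So the batch is $e^{-L}$-close to the law $F_0$ of $n$ independent pairs with
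\[
y_j\sim\cN(0,1),\qquad X_j\mid y_j\sim\cN(by_jv,\I).
\]
Such a pair is jointly Gaussian with $\E[X_jX_j^\top]=\I+b^2vv^\top$ and $\E[y_jX_j]=bv$. Conditioning on $X_j$ shows that it follows the regression model \eqref{eq:spiked}. By Proposition~\ref{prop:gauss}, the image of an ideal word is $2T^{-2}$-close to a mixture in which $F_0$ has weight $2^{-p}=5\alpha$. This proves the first claim.

Now let $b\le(nL)^{-1/4}$, and let $F$ be the law of a clean batch under \eqref{eq:iso}. Equivalently, under $F$,
\[
y_j\sim\cN(0,1),\qquad X_j\mid y_j\sim\cN(by_jv,\I-b^2vv^\top).
\]
The variable $Z=\sum_j(v^\top X_j-by_j)^2/(1-b^2)$ has law $\chi_n^2$ under $F$, and
\[
\ln\frac{dF}{dF_0}=-\frac n2\ln(1-b^2)-\frac{b^2}2Z.
\]
Since $b^2\le1/2$, we have $-\ln(1-b^2)\le b^2+b^4$. On the event $Z\ge n-2\sqrt{nL}$, the right-hand side is therefore at most $nb^4/2+b^2\sqrt{nL}\le3/2$. Let $F'$ be $F$ conditioned on this event. By Fact~\ref{fact:chi}, $F'$ is $e^{-L}$-close to $F$, and $dF'/dF_0\le e^{3/2}/(1-e^{-L})\le5$. Hence $F_0=\frac15F'+\frac45Q'$ for some distribution $Q'$. Counting $Q'$ among the outliers and replacing $F'$ by $F$ proves the second claim.
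\end{proof}

\subsection{From Words to Separated Mixtures}\label{sec:mix}

\begin{proposition}\label{prop:mix}
Let $h(x)=\frac14\sin x$ and $\theta_0=e^{-1/2}/4$. Let $k=2^p$ if $\ell$ is odd, and $k=2^{p-1}$ if $\ell$ is even. With probability $1-o(1)$ over $\Pi$, the image of an ideal word under the $h$-channel is a uniform mixture of $k$ product distributions, each $(2/3)$-strongly logconcave, whose means are at pairwise distance at least $\Gamma$. Each mean has entries $\pm\theta_0$ on $S$ and $0$ elsewhere.
\end{proposition}

\begin{proof}
By \eqref{eq:product}, the image is a uniform mixture of product distributions, indexed by the linear code $\mathcal C=\{(w(E_i))_{i\in S}:w\in\F_2^P\}$. For $f=\pm h$,
\[
-\big(\ln((1+f)\varphi)\big)''=1+\frac{f+1/16}{(1+f)^2}\ge1-\frac{3/16}{9/16}=\frac23,
\qquad \int x\,(1+f(x))\varphi(x)\,dx=\pm\theta_0.
\]
It remains to find the size and the distance of $\mathcal C$.

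Fix a nonconstant $w$. Let $E$ be a uniform $\ell$-subset of $P$, and obtain $E'$ by exchanging a uniform element of $E$ with a uniform element of $P\setminus E$. The exchanged elements form a uniform pair of distinct vertices of $P$, so $\Pr[w(E)\ne w(E')]\ge2/p$. Since $E'$ is also uniform, $\Pr[w(E)=1]\ge1/p$. By the Chernoff bound, all nonconstant $w$ give codewords of weight at least $s/(2p)$, except with probability $2^pe^{-s/(8p)}=o(1)$.

The all-ones $w$ gives the all-ones codeword if $\ell$ is odd, and the zero codeword if $\ell$ is even. Thus $|\mathcal C|=k$, and distinct means are at distance at least $2\theta_0\sqrt{s/(2p)}\ge\Gamma$.
\end{proof}

\subsection{Putting Things Together}\label{sec:together}

\begin{proof}[Proof of Theorems~\ref{thm:mean}--\ref{thm:const}]
We may assume that $B$ and $C$ are integers. Fix admissible parameters. Suppose that an algorithm $\mathcal A$ performs one of the tasks in Theorems~\ref{thm:mean}--\ref{thm:mix} in the stated time, with $\alpha^{-\delta}$ or $k^\delta$ replaced by a quantity that is at most $\Gamma$. On our instances $\mathcal A$ runs in time at most $T$, since $k\le1/\alpha$.

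We feed $\mathcal A$ with the images of ideal words. In each of the four cases, the error of $\mathcal A$ is at most one tenth of the norm of the target:
\begin{itemize}[leftmargin=*]
\item For mean estimation, use Proposition~\ref{prop:gauss}. The error is at most $\Gamma\le\Lambda/10$.
\item For regression with $\Sigma=\I$, use \eqref{eq:iso} with $b=\min\{(nL)^{-1/4},\Lambda/\sqrt{5nL}\}$. By \eqref{eq:adm}, $L=O(\log^2(1/\alpha))$. Thus $n\ge\log^{11}(1/\alpha)$ implies $n^{1/5}\le(n/L)^{1/4}/10$ for large $N$. Together with \eqref{eq:gap}, this bounds the error by $b/10=\norm\beta/10$.
\item For regression with unknown $\Sigma$, use \eqref{eq:spiked} with $b=\min\{1,\Lambda/\sqrt{5nL}\}$. By \eqref{eq:gap} and $\sigma\ge2/3$, the error is at most $\sigma b/15\le\sigma^2b/10=\norm\beta/10$.
\item For mixtures, use Proposition~\ref{prop:mix}. The error is at most $\Gamma\le\theta_0\sqrt s/10$.
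\end{itemize}
The algorithm makes at most $T$ draws. Hence, with probability $1-o(1)$ over $\Pi$, its whole input is $o(1)$-close to a valid one, and it succeeds with probability at least $2/3-o(1)$.

In every case the target vanishes outside $S$, and its entries on $S$ have a known common absolute value $\tau$. For each vector $\hat x$ in the output list, form the set $\hat S=\{i:|\hat x_i|>\tau/2\}$. Each index in $\hat S\triangle S$ contributes at least $\tau^2/4$ to the squared error. An error of at most $\tau\sqrt s/10$ therefore gives $|\hat S\triangle S|\le s/25$.

We have built a procedure as in Proposition~\ref{prop:main}, with $U=T^{O(1)}$. Since $T\le d^{2C}$, there is an absolute constant $c_0$ such that
\begin{equation}\label{eq:break}
\text{noisy XOR and planted dense subhypergraph are not both hard for time } d^{c_0C}.
\end{equation}
It remains to choose the parameters.

For Theorems~\ref{thm:mean}--\ref{thm:mix}, let $\rho=\min\{1/2,\rho_0/(c_0C)\}$, and take $t$ from Assumption~\ref{ass} for the constants $\rho$ and $c_0C$. Then $d^{c_0C}\le N^{\rho_0\ell}$, so both problems are hard for time $d^{c_0C}$. We have $k\le1/\alpha\le5(2N)^t$ and $\Gamma=\Omega(\sqrt N/\log^2N)$. With $\delta=1/(3t)$, it follows that $k^\delta\le\alpha^{-\delta}\le\Gamma$ for large $N$. An algorithm violating any of the three theorems would thus give \eqref{eq:break}, a contradiction.

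For Theorem~\ref{thm:const}, let $A=2B+10$. Choose a constant $\ell\ge10A$ for which its second hypothesis holds and noisy XOR is hard for time $N^{5Ac_0C}=d^{c_0C}$. Now $L=O(p)$, so $\Gamma=\Omega(p^{B+4})$, which exceeds $\log^B(1/\alpha)\ge\log^Bk$ for large $N$. Again \eqref{eq:break} gives a contradiction.
\end{proof}

\begin{thebibliography}{DKKLP25}
\small
\bibitem[ABW10]{ABW10} B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
\bibitem[Ale03]{Ale03} M.~Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
\bibitem[BB20]{BB20} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
\bibitem[BBH18]{BBH18} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
\bibitem[BCC+10]{BCCFV10} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v c, U.~Feige, and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC, 2010.
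\bibitem[BKR23]{BKR23} A.~Bogdanov, P.~Kothari, and A.~Rosen. Public-key encryption, local pseudorandom generators, and the low-degree method. TCC, 2023.
\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J.~Song, and Y.~Tang. Continuous LWE. STOC, 2021.
\bibitem[CSV17]{CSV17} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. STOC, 2017.
\bibitem[DJKS23]{DJKS23} A.~Das, A.~Jain, W.~Kong, and R.~Sen. Efficient list-decodable regression using batches. ICML, 2023.
\bibitem[DK22]{DK22} I.~Diakonikolas and D.~Kane. Non-Gaussian component analysis via lattice basis reduction. COLT, 2022.
\bibitem[DKK+25]{DKKLP25} I.~Diakonikolas, D.~Kane, S.~Karmalkar, S.~Liu, and T.~Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802, 2025.
\bibitem[DKLP25]{DKLP25} I.~Diakonikolas, D.~Kane, S.~Liu, and T.~Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398, 2025.
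\bibitem[DKP+21]{DKPPS21} I.~Diakonikolas, D.~Kane, A.~Pensia, T.~Pittas, and A.~Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS, 2021.
\bibitem[DKPP24]{DKPP24} I.~Diakonikolas, S.~Karmalkar, S.~Pang, and A.~Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. FOCS, 2024.
\bibitem[DKPZ23]{DKPZ23} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. SQ lower bounds for learning mixtures of separated and bounded covariance Gaussians. COLT, 2023.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~Kane, and A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC, 2018.
\bibitem[DMW23]{DMW23} A.~Dhawan, C.~Mao, and A.~Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.
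\bibitem[Fei02]{Fei02} U.~Feige. Relations between average case complexity and approximation complexity. STOC, 2002.
\bibitem[GHJS25]{GHJS25} R.~Ghosal, I.~Hair, A.~Jain, and A.~Sahai. Using the planted clique conjecture for cryptography: public-key encryption from planted clique and noisy $k$-LIN over expanders. STOC, 2025; arXiv:2611.11701.
\bibitem[GVV22]{GVV22} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. FOCS, 2022.
\bibitem[HL18]{HL18} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
\bibitem[HL19]{HL19} S.~Hopkins and J.~Li. How hard is robust mean estimation? COLT, 2019.
\bibitem[JV26]{JV26} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
\bibitem[KK14]{KK14} A.~Klivans and P.~Kothari. Embedding hard learning problems into Gaussian space. RANDOM, 2014.
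\bibitem[KSS18]{KSS18} P.~Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
\bibitem[LL22]{LL22} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
\bibitem[LM00]{LM00} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
\bibitem[MW15]{MW15} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.
\bibitem[ZSWB22]{ZSWB22} I.~Zadik, M.~J.~Song, A.~Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Low-Degree Evidence for the Planted Assumptions}\label{app}

Say that a function $f(E_1,\dots,E_d)$ has \emph{degree $D$} if it is a sum of arbitrary functions that each depend on at most $D$ edges. This includes all counts of subhypergraphs with at most $D$ edges. Evaluating such a sum term by term takes time about $d^D$. The next proposition is evidence for our assumptions, and is not used in the reductions.

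\begin{proposition}
For the parameters of Assumption~\ref{ass}, let $D=\lfloor(t-1)8^{-3/\rho}\rfloor$. For those of Theorem~\ref{thm:const} with $\ell\ge10A$, let $D=\lfloor\sqrt p\rfloor$. In both cases there is an event $\cE$, of probability $1-o(1)$ in the planted case, such that uniformly over all $f$ of degree $D$,
\[
\big|\E_{\mathrm{planted}}[f\mid\cE]-\E_{\mathrm{null}}[f]\big|\le o(1)\sqrt{\Var_{\mathrm{null}}[f]}.
\]
\end{proposition}

\begin{proof}
Define $\kappa$ by $N^\kappa=\sqrt d$. Let $\cE$ be the event that, for each $j\le D$, any $j$ planted edges cover at least $(\ell-\kappa)j$ vertices. This event is independent of $S$.

Reveal the $j\ell$ vertices of $j$ given planted edges one at a time. Each repeats an earlier vertex with conditional probability at most $\zeta=D\ell/(p-\ell)<1$. A union bound over the edges and the positions of the repeats gives
\[
\Pr[\cE^c]\le\sum_{j=1}^D\big(s\,2^\ell\zeta^\kappa\big)^j.
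\]
In the first case, $s\le2^\ell$, $\zeta\le8^{-3/\rho}$ and $\kappa\ge\rho\ell/3$, so $s2^\ell\zeta^\kappa\le2^{-\ell}$. In the second, $\kappa=5A/2$ and $\zeta=O(p^{-1/2})$, so $s2^\ell\zeta^\kappa=O(p^{-A/4})$. Thus $\Pr[\cE]=1-o(1)$.

Write $f=\E_{\mathrm{null}}[f]+\sum_{1\le|J|\le D}f_J$ for the Efron--Stein decomposition under the null law. Here $f_J$ depends only on the edges indexed by $J$ and has mean zero in each of them, and $\sum_J\E_{\mathrm{null}}[f_J^2]=\Var_{\mathrm{null}}[f]$. Fix $J$ of size $j$. If $J\not\subseteq S$, then one of its edges is uniform and independent of the rest, so $f_J$ has conditional mean zero. Moreover, $\Pr[J\subseteq S]\le(s/d)^j$.

Now condition on $J\subseteq S$ and on $\cE$. A given tuple of $j$ edges can occur only if it covers at least $(\ell-\kappa)j$ vertices and all of them lie in $P$. It therefore has probability at most $2(p/N)^{(\ell-\kappa)j}$. So the density of these $j$ edges with respect to the null law is at most
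\[
2\binom N\ell^j(p/N)^{(\ell-\kappa)j}\le2\big(\sqrt d\,p^\ell\big)^j,
\]
and the same quantity bounds the second moment of that density. Applying Cauchy--Schwarz for each $J$, and then to the sum over $J$, gives
\[
\big|\E_{\mathrm{planted}}[f\mid\cE]-\E_{\mathrm{null}}[f]\big|^2
\le2\,\Var_{\mathrm{null}}[f]\sum_{j=1}^Dd^j\Big(\frac sd\Big)^{2j}\big(\sqrt d\,p^\ell\big)^j
=2\,\Var_{\mathrm{null}}[f]\sum_{j=1}^D\Big(\frac{s^2p^\ell}{\sqrt d}\Big)^j.
\]
In both cases $s^2p^\ell=d^{o(1)}$, so the last sum is $o(1)$.
\end{proof}

\end{document}
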